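# The Optimal Stochasticity in Score-Based Diffusion Sampling: an Exact Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samplers of a score-based diffusion model form a family indexed by a stochasticity function $\gamma(t)$. We determine how $\gamma$ should be chosen, given the time-profile of the score error along the sampler. We consider data satisfying $-\nabla^2\log p_0\succeq\kappa I$, for any real $\kappa$ and in any dimension, so multimodal data are included. For every $\gamma$ and every profile, we compute the worst-case Kullback-Leibler (KL) divergence of the generated distribution exactly, and we then minimize it over $\gamma$ in closed form. The optimum is made of three standard pieces: the probability flow ODE, the reverse-time SDE with $\gamma=1$, and Langevin correctors. Their positions and durations are read off the running minimum of one explicit function. For $\kappa>0$, a single model with uniformly bounded, conservative errors forces the same value, up to arbitrarily small loss, for all $\gamma$ at once. For $\kappa>0$ we also find the exact optimum over all marginal-preserving samplers, which can beat every $\gamma$ by an unbounded factor.

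## 1 Introduction

A score-based diffusion model generates data by reversing a noising process with a learned score [2, 3]. The reversal is not unique: Langevin noise can be added at any rate $\gamma(t)\ge0$ without changing the marginals of the exact dynamics. With a learned score the choice matters, since noise removes earlier errors while amplifying the current one.

Schaeffer, Rosa and Valle [1] studied this trade-off through KL divergences and argued that it is decided by the time-profile of the score error. They proved upper bounds and an instantaneous criterion for $\gamma$. They solved the global optimization only for Gaussian data with affine errors, regarding the general problem as typically intractable. They also conjectured that noise is best placed near, but not at, the end of sampling. Here we solve the worst-case form of the global problem, for nonlinear errors and non-Gaussian data.

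We use the noise variance as time, so that $p_t=p_0*\mathcal N(0,tI)$ for $0\le t\le T$. The usual linear forward processes reduce to this one by rescaling space and time. With $\tau=T-t$, the sampler is

$$d\tilde X=\frac{1+\gamma(t)}2\big(\nabla\log p_t+\epsilon_t\big)(\tilde X)\,d\tau+\sqrt{\gamma(t)}\,dW_\tau, \tag{1}$$

where $\gamma\ge0$ is bounded and measurable and $\epsilon$ is the score error. Processes are indexed by the noise level $t$. Thus $\tilde X_t$ has law $\tilde p_t$, the prior is $\tilde p_T$, and the output is $\tilde p_0$.

Fix a continuous profile $e>0$ on $[0,T]$ and a number $d_T\geq0$. The two sources of error are constrained by

$$E_{\tilde p_t}|\epsilon_t|^2\le e(t)^2\quad(0\le t\le T),\qquad W_2(\tilde p_T,p_T)\le d_T. \tag{2}$$

As in [1, Theorem 2], the score error is averaged under the law of the sampler. The **risk** of $\gamma$ is

$$R(\gamma)=\sup H(\tilde p_0|p_0),$$

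where $H$ is the KL divergence. The supremum runs over all dimensions, all data with $-\nabla^2\log p_0\succeq\kappa I$, and all errors and priors satisfying (2).

In Section 3, Theorem 1 identifies $R(\gamma)$ with the energy of a least concave majorant. In Section 4, Theorem 2 computes $R^*=\inf_\gamma R(\gamma)$ and the optimal schedule. For instance, for log-concave data and an exact prior,

$$R^*=\frac12\int_0^Te(t)\min_{s\le t}e(s)\,dt,$$

whereas the best path-space bound is $\frac12\int_0^Te^2dt$. Theorem 3 shows that tuning $\gamma$ to the trained model cannot improve this kind of guarantee. Section 5 leaves the family (1), and Section 6 presents analytical examples.

### 1.1 Related work

The path-space KL bound is minimized by $\gamma\equiv1$ whatever the profile [4, 5, 6]. Cao et al. [7] compare $\gamma=0$ with $\gamma\to\infty$ for infinitesimal errors. Bounds that use a log-Sobolev inequality (LSI) to discount early errors appear in [1, 8, 9]. He, Tao and Zhang [10] optimize such a bound over forward noise schedules and obtain bang-bang controls. For $\gamma\equiv1$ and a time-uniform bound on the training error, Giapitzakis et al. [11] improve the path-space estimate in total variation under a Poincaré inequality, with a nearly matching lower bound.

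Our upper bound uses the coupling by change of measure of Arnaudon, Thalmaier and Wang [12]. Its constraint on deferred shifts is the continuous form of the one in Feldman et al. [13]. Altschuler and Chewi [14] optimize such shifts for errors of constant size.

The lower bounds borrow three ideas: a light, distant component, familiar from the stability theory of the LSI [15]; Markovian projection [16]; and the entropy threshold of the random energy model [17]. The conditional Langevin step of Section 5 targets the restricted Gaussian oracle [18, 19].

In comparison, we obtain an identity for the worst-case divergence of the output, valid for every schedule and profile. The schedules we derive therefore minimize the risk itself and not an upper bound for it.

## 2 Background

### 2.1 Data and errors

A law is **regular** if it has a finite second moment and a positive $C^2$ density, and $\nabla\log p_t$ is Lipschitz uniformly on bounded time intervals. Let $\mathcal P_\kappa$ be the class of regular laws, in all dimensions, with $-\nabla^2\log p_0\succeq\kappa I$. This is the data class in the definition of $R$. Every compactly supported law belongs to some $\mathcal P_\kappa$ after early stopping.

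Errors are measurable, locally Lipschitz in $x$, and of at most linear growth, uniformly in $t$. None of the regularity constants enters our results. If $\epsilon=0$ and $\tilde p_T=p_T$, then $\tilde p_t=p_t$ for every $\gamma$ [1, Lemma 2.1].

Put $t_c=-1/\kappa$ if $\kappa<0$, and $t_c=\infty$ otherwise. For $t<t_c$, set

$$\omega(t)=\sqrt{1+\kappa t},\qquad k(t)=\kappa/\omega(t)^2.$$

We have $-\nabla^2\log p_t=t^{-1}I-t^{-2}\operatorname{Cov}(X_0|X_t)$, and the Brascamp-Lieb inequality bounds this covariance by $(\kappa+1/t)^{-1}I$. Hence

$$-\nabla^2\log p_t\succeq k(t)I\qquad(p_0\in\mathcal P_\kappa,\ t<t_c). \tag{3}$$

### 2.2 Entropy inequalities

If $u$ is adapted and $W$ is a Brownian motion independent of $Y$, Girsanov's theorem gives (see [20])

$$H\Big(\operatorname{Law}\big(Y,W+\textstyle\int u\big)\,\Big|\,\operatorname{Law}(Y,W)\Big)\le\frac12E\int|u|^2. \tag{4}$$

For any Borel set $\mathcal B$, Jensen's inequality applied to $h\log h-h+1$ gives

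$$H(\nu|\pi)\ge\nu(\mathcal B)\Big(\log\frac{\nu(\mathcal B)}{\pi(\mathcal B)}-1\Big). \tag{5}$$

We write $\mathcal I(\nu|\pi)=E_\nu|\nabla\log(\nu/\pi)|^2$. An LSI with constant $C$ means $H\le\frac C2\mathcal I$. It holds if $-\nabla^2\log\pi\succeq C^{-1}I$, and convolution with $\mathcal N(0,tI)$ adds at most $t$ to the constant [21].

## 3 The exact risk of a stochasticity function

Assume $T<t_c$ until Section 3.2. Define

$$y(t)=\exp\Big(-\int_0^t\frac{1+\gamma}2k\Big),\qquad N(t)=\int_0^t\gamma y^2,\qquad D(t)=\int_0^t\frac{1+\gamma}2ey+d_Ty(T)\mathbf 1_{t=T}.$$

For Gaussian data, $y(t)$ is the factor by which a displacement at level $t$ reaches the output. Then $D(t)$ is the displacement, and $N(t)$ the variance, contributed by the levels below $t$. Differentiation shows that

$$\omega^2y^2=1-\kappa N. \tag{6}$$

### 3.1 Upper and lower bounds

Call $w\ge0$ **feasible** if $\int\gamma w^2<\infty$ and the solution of

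$$z'=\frac{1+\gamma}2(kz-e)+\gamma w,\qquad z(0)=0, \tag{7}$$

satisfies $z\ge0$ on $[0,T]$ and $z(T)\ge d_T$. Equivalently, $\int_0^t\gamma wy\ge D(t)$ for all $t\le T$.

**Proposition 3.1.** *Let $p_0$ be regular and satisfy (3) on $[0,T]$, where $k$ may be any bounded measurable function. If (2) holds and $w$ is feasible for this $k$, then $H(\tilde p_0|p_0)\le\frac12\int_0^T\gamma w^2$.*

*Proof.* For $\theta>0$, the function $z_\theta=z+\theta/y$ is positive and solves the differential equation in (7). Couple $Y_T\sim p_T$ optimally with $\tilde X_T$, and let

$$dY=\frac{1+\gamma}2\nabla\log p_t(Y)\,d\tau+\sqrt\gamma\,(dW+u\,d\tau),\qquad u=\sqrt\gamma\,w\,\frac{\tilde X-Y}{z_\theta}.$$

The noise cancels in $\tilde X-Y$, so (3) gives

$$\frac d{d\tau}|\tilde X-Y|\le-\Big(\frac{1+\gamma}2k+\frac{\gamma w}{z_\theta}\Big)|\tilde X-Y|+\frac{1+\gamma}2|\epsilon_t(\tilde X)|.$$

The function $z_\theta$ satisfies the same relation with equality and with $e$ in place of $|\epsilon_t|$. Variation of constants and Minkowski's inequality yield $\|\tilde X_t-Y_t\|_{L^2}\le z_\theta(t)$. Hence $E|u|^2\le\gamma w^2$.

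By (4) and data processing, $H(\operatorname{Law}Y_0|p_0)\le\frac12\int\gamma w^2$. Since $\|\tilde X_0-Y_0\|_{L^2}\le\theta$, lower semicontinuity of $H$ finishes the proof as $\theta\to0$. ∎

The lower bound comes from errors that select a rare part of the samples and push only that part. The construction is in Appendix A.1.

**Proposition 3.2.** *Let $e\geq0$ be any bounded measurable profile, let $T>0$ be arbitrary, and let $\rho>0$.*

*(a) If $0<t_*\le T$ and $t_*<t_c$, then $R(\gamma)\ge\rho D(t_*)-\frac12\rho^2N(t_*)$.*

*(b) If $t_c\le t_1<t_2\le T$, then $R(\gamma)\ge\int_{t_1}^{t_2}\big(\frac{1+\gamma}2e\rho-\frac\gamma2\rho^2\big)dt$.*

Let $F(x)=\max\{D(t):N(t)\le x\}$ for $0\le x\le N(T)$, and let $\hat F$ be its least concave majorant.

**Theorem 1.** *Let $T<t_c$. If $\gamma=0$ almost everywhere near $t=0$, then $R(\gamma)=\infty$. Otherwise,*

$$R(\gamma)=\frac12\int_0^{N(T)}\hat F'(x)^2\,dx. \tag{8}$$

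*In both cases $R(\gamma)=\inf\{\frac12\int\gamma w^2:w\text{ feasible}\}$, and the infimum is attained when finite.*

*Proof.* Products of laws in $\mathcal P_\kappa$ stay in $\mathcal P_\kappa$, and $H$, $W_2^2$ and the squared error add over factors. Displaying the dependence on the constraints, we obtain

$$R(\gamma;e,d_T)\ge\sum_jR(\gamma;e_j,d_j)\quad\text{if}\quad\sum_je_j^2\le e^2,\ \ \sum_jd_j^2\le d_T^2. \tag{9}$$

Consider a nonincreasing step function $f=(\sum_j\rho_j^2\mathbf 1_{[0,t_j]})^{1/2}$, and allocate

$$e_j=\frac{\rho_j}f\,e\,\mathbf 1_{[0,t_j]},\qquad d_j=\frac{\rho_j}{f(t_j)}\,d_T\mathbf 1_{t_j=T}. \tag{10}$$

Applying Proposition 3.2(a) with $\rho=\rho_j$ and summing gives

$$R(\gamma)\ge\int f\,dD-\frac12\int f^2dN. \tag{11}$$

If $N(t_1)=0$ for some $t_1>0$, large multiples of $\mathbf 1_{[0,t_1]}$ show that $R=\infty$, and no $w$ is feasible.

Otherwise $F(0)=0$. The function $F$ is nondecreasing and upper semicontinuous, so $\hat F$ is continuous and nondecreasing, with $\hat F(0)=0$. Put $v(t)=\hat F'_-(N(t))$ for $t>0$. Then $\int_0^tv\,dN=\hat F(N(t))\ge D(t)$. Thus $w=vy$ is feasible whenever (8) is finite, and its cost is (8). Proposition 3.1 gives the upper bound.

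For $\lambda>0$, let $x_\lambda$ be the largest maximizer of $\hat F(x)-\lambda x$. By upper semicontinuity, $F(x_\lambda)=\hat F(x_\lambda)$. On $(0,T]$ we have $\{v\ge\lambda\}=\{N\le x_\lambda\}$, and therefore

$$\int_{\{v\ge\lambda\}}dD=F(x_\lambda)=\int_{\{v\ge\lambda\}}v\,dN.$$

For $f=h\sum_{i=1}^L\mathbf 1_{\{v\ge ih\}}\le v$, it follows that $\int f\,dD=\int fv\,dN\ge\int f^2dN$. So (11) gives $R\ge\frac12\int f^2dN$. Letting $f\uparrow v$ proves (8). ∎

**Remark 3.1.** Suppose that $|\epsilon_t(x)|\le e(t)$ for all $x$. Then the roles of the two processes can be exchanged in Proposition 3.1, and $R(\gamma)$ also bounds $H(p_0|\tilde p_0)$.

### 3.2 Beyond the critical noise level

For $\kappa<0$, no curvature bound survives past $t_c$. Errors made above this level are, in the worst case, not corrected at all.

**Proposition 3.3.** *Let $T\ge t_c$ and $d_T=0$, and let $R_{T'}$ denote the risk with horizon $T'$. Then*

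$$R(\gamma)=\lim_{T'\uparrow t_c}R_{T'}(\gamma)+\frac18\int_{t_c}^T\frac{(1+\gamma)^2}\gamma e^2\,dt.$$

*Proof.* The limit exists by monotonicity. For the lower bound, apply (9) to the interval $[0,T']$ and to a partition of $[t_c,T]$. Use Proposition 3.2(b) on the cells, and take the supremum over step functions $\rho(t)$.

For the upper bound, assume that the right-hand side is finite. On $[0,t_c)$, let $w$ be a weak limit in $L^2(\gamma\,dt)$ of minimizers for $R_{T'}$. Its cost is at most $\lim R_{T'}$, and its solution of (7) satisfies $z\ge0$. On $[t_c,T]$, set $w=(1+\gamma)e/(2\gamma)$.

Given $p_0$, let $\Lambda$ be a Lipschitz constant of its scores. Then (3) holds with $\max(k,-\Lambda)$ before $t_c$ and with $-\Lambda$ afterwards. The corresponding solution of (7) dominates $z$ before $t_c$, and solves a homogeneous linear equation afterwards. It is therefore nonnegative, and Proposition 3.1 applies. ∎

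## 4 The optimal stochasticity function

### 4.1 Closed-form solution

For $T<t_c$, define

$$A(t)=\frac12\int_0^t\frac e\omega,\qquad\bar A=A(T)+\frac{d_T}{\omega(T)},\qquad U=\omega e+\kappa A,\qquad M(t)=\min_{[0,t]}U.$$

Let $K=\{U=M\}$ and $t^*=\max K$, which is the last global minimizer of $U$. Put $m(u)=M\big(A^{-1}(u\wedge A(T))\big)$ for $u\geq0$.

A **gap** is a component $(t_-,t_+)$ of $[0,t^*]\setminus K$. We add one final gap, with $t_-=t^*$ and with $A(t_+)$ read as $\bar A$. To each gap we assign the duration

$$S(t_-)=2\omega(t_-)^2\int_{A(t_-)}^{A(t_+)}\frac{du}{(U(t_-)-\kappa u)_+}.$$

Only $S(t^*)$ can be infinite.

**Theorem 2.** *For $T<t_c$,*

$$R^*=\inf_\gamma R(\gamma)=\int_0^{\bar A}\big(m(u)-\kappa u\big)_+du. \tag{12}$$

*The infimum is approached by functions $\gamma_\theta$ such that $\gamma_\theta\,dt$ converges weakly to*

$$\Gamma^*=\mathbf 1_K\,dt+\sum_{\rm gaps}S(t_-)\,\delta_{t_-}.$$

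*An infinite last atom means that a diverging mass concentrates at $t^*$.*

An atom $S\delta_t$ is a Langevin corrector, $dX=\frac12(\nabla\log p_t+\epsilon_t)\,d\sigma+dW_\sigma$, run for time $S$ at the frozen level $t$. So the optimal sampler follows the reverse-time SDE with $\gamma=1$ on $K$. It crosses each gap with the ODE, and runs a corrector on leaving the gap.

*Proof.* Set $J=A+z/\omega$. Since $U-\kappa J=\omega(e-kz)$, equation (7) becomes

$$J'=\frac\gamma\omega\Big(w-\frac{U-\kappa J}{2\omega}\Big),\qquad J(0)=0. \tag{13}$$

The constraints become $J\ge A$ and $J(T)\ge\bar A$.

*1) Lower bound.* Let $w$ be feasible and put $c=(m(J)-\kappa J)_+/\omega$. Since $m$ is nonincreasing, $m(J)\le M\le U$. Hence $c(U-\kappa J)/\omega\ge c^2$, and (13) gives

$$\big(m(J)-\kappa J\big)_+J'\le\gamma\Big(cw-\frac{c^2}2\Big)\le\frac12\gamma w^2. \tag{14}$$

The left-hand side integrates to $\int_0^{J(T)}(m(u)-\kappa u)_+du$. By Theorem 1, $R(\gamma)$ is at least (12).

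*2) Upper bound.* For $0\le u\le\bar A$, let $\ell(u)$ be the last point of $K$ not exceeding $A^{-1}(u\wedge A(T))$. Then $\ell$ is nondecreasing and $U(\ell(u))=m(u)$. Choose $c_0>0$ with $c_0u\le A^{-1}(u\wedge A(T))$ on $[0,\bar A]$. For $0<\theta<1$, put

$$\ell_\theta(u)=(1-\theta)\ell(u)+\theta c_0u,\qquad J(t)=\sup\{u\le\bar A:\ell_\theta(u)\le t\}.$$

This $J$ is nondecreasing and Lipschitz, with $J(0)=0$, $J\ge A$ and $J(T)=\bar A$. It solves (13) for the bounded functions

$$w=\frac{(U-\kappa J)_++\theta}\omega,\qquad\gamma_\theta=\frac{2\omega^2J'}{|U-\kappa J|+2\theta}.$$

Since $\gamma_\theta w\le2\omega J'$, we get

$$R(\gamma_\theta)\le\int\omega w\,dJ=\int_0^{\bar A}\Big[\big(U(\ell_\theta(u))-\kappa u\big)_++\theta\Big]du.$$

This tends to (12) as $\theta\to0$.

*3) The limiting schedule.* The measure $\gamma_\theta\,dt$ is the image under $\ell_\theta$ of

$$\frac{2\omega(\ell_\theta(u))^2\,du}{|U(\ell_\theta(u))-\kappa u|+2\theta}.$$

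On $[0,A(t^*)]$, the function $m(u)-\kappa u$ is positive. Indeed, it is at least $(\omega e)(t^*)$ if $\kappa\ge0$, and at least $(\omega e)(\ell(u))$ if $\kappa<0$. This part of the measure thus converges to the image under $\ell$ of $2\omega(\ell)^2du/(m-\kappa u)$.

On $K$ we have $du=e\,dt/(2\omega)$ and $m-\kappa u=\omega e$, which gives density one. On each gap $\ell=t_-$, which gives the atom $S(t_-)$. On $[A(t^*),\bar A]$ we have $\ell=t^*$, and the mass tends to $S(t^*)$, by Fatou's lemma in the infinite case. ∎

For $d_T=0$, formula (12) reads

$$R^*=\frac12\int_0^Te\,b\,dt,\qquad b(t)=\frac1{\omega(t)}\Big(\min_{s\le t}\Big[\omega(s)e(s)-\int_s^te\,d\omega\Big]\Big)_+. \tag{15}$$

It remains valid for $T\ge t_c$, with $b=e$ on $[t_c,T]$. The lower bound follows from Proposition 3.3 and $(1+\gamma)^2\ge4\gamma$. For the upper bound, use Theorem 2 on $[0,T']$, take $\gamma=1$ and $w=e$ on $[T',T]$, and let $T'\uparrow t_c$.

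**Corollary 4.1.** *Let $T<t_c$, $d_T=0$ and $e\in C^1$. Then $\gamma\equiv1$ is minimax if and only if $(1+\kappa t)e(t)$ is nonincreasing.*

*Proof.* We have $\omega U'=((1+\kappa t)e)'$. If $U$ is nonincreasing, then $b=e$, and $w=e$ is feasible for $\gamma\equiv1$.

Conversely, suppose that $\gamma\equiv1$ is minimax. Its optimal $w$ gives equality in (14). On the maximal initial interval where $c>0$, this forces $w=c$ and $U=m(J)=M$. There (13) becomes $(J-A)'=-\frac k2(J-A)$, so $J=A$ and $c=e$. The interval is therefore all of $[0,T]$, and $U=M$. ∎

**Remark 4.1 (Wasserstein distance).** Let $\kappa>0$. Synchronous coupling gives $W_2(\tilde p_0,p_0)\le D(T)$. Equality holds for Gaussian data when the error and the prior shift point in one fixed direction. The function $\bar y=\omega y$ is nonincreasing, with $\bar y(0)=1$, and integration by parts gives

$$D(T)=\bar y(T)\bar A+\kappa^{-1}\int_0^TU\,|d\bar y|.$$

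So the minimax $W_2$ error is $\min\{\bar A,U(t^*)/\kappa\}$. Noise helps exactly when $\omega(t)e(t)/\kappa<\bar A-A(t)$ at some level, that is, when the current error is smaller than the accumulated one. It is then optimal to put all the noise at $t^*$ and finish with the ODE. This is a global, worst-case counterpart of the instantaneous criterion in [1, Section 3.2.1].

### 4.2 One model against all stochasticity functions

The errors behind Theorem 1 depend on $\gamma$ and are large on rare events. For $\kappa>0$, neither feature is needed. We rescale to $\kappa=1$. Multiplying $e$ and $d_T$ by $r$ multiplies $R^*$ by $r^2$.

**Theorem 3.** *Let $\kappa=1$ and $\theta>0$. For all large $r$, there are a dimension $n$, a prior, and a gradient field $\epsilon_t$, smooth and Lipschitz in $x$, such that for $p_0=\mathcal N(0,I_n)$,*

$$\sup_x|\epsilon_t(x)|\le re(t),\qquad W_2(\tilde p_T,p_T)\le rd_T,\qquad\inf_\gamma H(\tilde p_0|p_0)\ge r^2(R^*-\theta).$$

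The proof is in Appendix A.2. Products of one such model give examples in which both the squared error and the divergence are proportional to the dimension. On these models, an exhaustive search over $\gamma$ gains almost nothing over $\Gamma^*$.

## 5 General samplers

Consider any procedure that takes a prior and a score model, evaluates the model at random points along a deterministic list of levels in $[0,T]$, and returns a sample. The list may be continuous.

We call the procedure **consistent** if the following holds. Whenever it is given the exact prior and scores of a regular law $q$, it outputs $q$, and each evaluation at level $t$ occurs at a point with law $q_t$. This includes (1), Langevin correctors, re-noising steps and their compositions.

Let $\kappa=1$ and set

$$\underline e(t)=\frac1{1+t}\min_{s\le t\wedge T}(1+s)e(s),\qquad R^\flat=\frac12\int_0^\infty\underline e(t)^2dt.$$

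In this section we require $E|\epsilon_t(X)|^2\le e(t)^2$ at every evaluation. We also require $H(\tilde p_T|p_T)\le H_T$, for a fixed finite $H_T\ge\frac12(1+T)\underline e(T)^2$.

**Theorem 4.** *(a) The minimax risk of consistent samplers over $\mathcal P_1$ is $R^\flat$.*

*(b) Suppose that $(1+t)e(t)$ is nonincreasing up to a global minimizer $t^\circ$. Then the same value is minimax over all regular laws with LSI constant $1$, and*

$$R^\flat=\frac12\int_0^{t^\circ}e^2dt+\frac12(1+t^\circ)e(t^\circ)^2.$$

*It is approached by $\gamma\equiv1$ together with one long corrector at $t^\circ$.*

We use a stationary version of the LSI estimates in [1, 8], proved in Appendix A.3.

**Lemma 5.1.** *Let $\pi$ have a Lipschitz score and LSI constant $C$. Let $dX=\frac12(\nabla\log\pi(X)+\xi_\sigma)d\sigma+dW_\sigma$, with $\xi$ adapted. Then $H_\sigma=H(\operatorname{Law}X_\sigma|\pi)$ satisfies*

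$$H_S\le\exp\Big(-\frac S{2C}\Big)H_0+\frac14\int_0^S\exp\Big(-\frac{S-\sigma}{2C}\Big)E|\xi_\sigma|^2d\sigma.$$

*Proof of Theorem 4. 1) Upper bound.* Run (1) with $\gamma\equiv1$. By (4), the divergence grows by at most $\frac12\int e^2$ on each interval. Stop at a global minimizer $t^\circ$ of $(1+t)e(t)$ and run a corrector. By Lemma 5.1, as its duration grows, the divergence becomes at most

$$\frac12(1+t^\circ)e(t^\circ)^2+o(1)=\frac12\int_{t^\circ}^\infty\underline e^2+o(1),$$

uniformly over the class. Continuing to $t=0$ gives the upper bound in (b).

For (a), select finitely many components $(t_-,t_+)$ of $\{t<t^\circ:\underline e(t)<e(t)\}$. For each one, store the state $Y$ on leaving level $t_+$. On reaching $t_-$, run

$$dX=\frac12\Big((\nabla\log p_{t_-}+\epsilon_{t_-})(X)+\frac{Y-X}{t_+-t_-}\Big)d\sigma+dW_\sigma.$$

With exact scores this preserves the conditional law of $X_{t_-}$ given $X_{t_+}=Y$, so the sampler is consistent. By (3), that conditional law has LSI constant $C=(1+t_-)(t_+-t_-)/(1+t_+)$.

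By (4), the mean conditional divergence is initially at most $\frac12\int_{t_-}^{t_+}e^2$. Apply Lemma 5.1 conditionally on $Y$ and average. The mean conditional divergence becomes at most

$$\frac C2e(t_-)^2+o(1)=\frac12\int_{t_-}^{t_+}\underline e^2+o(1).$$

By the chain rule, this bounds the increase of the divergence across the interval. Exhausting the components gives $R^\flat$.

*2) Lower bound.* Take standard Gaussian data, and give the sampler the exact prior and scores of a law $q$. Its output is $q$, and its squared error at level $t$ is $\mathcal I(q_t|p_t)$. If $\mathcal I(q_t|p_t)\le\underline e(t)^2$ on $[0,T]$, the prior constraint follows from the LSI.

Fix $s,c>0$. In dimension one, let

$$q=(1-\delta)\mathcal N(0,1)+\delta\mathcal N(r,1),\qquad\delta=\exp\Big(-\frac{r^2}{2(1+s)}\Big).$$

If $\pi_t(x)$ is the posterior weight of the second component, then

$$(1+t)^2\mathcal I(q_t|p_t)=\delta r^2E_{\mathcal N(r,1+t)}[\pi_t].$$

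Under this Gaussian, the log-odds of $\pi_t$ equal $\frac{r^2}2\big(\frac1{1+t}-\frac1{1+s}\big)+O_P(r)$. So for any $\eta>0$, the expectation tends to zero as $r\to\infty$, uniformly for $s+\eta\le t\le T$.

Take $\lfloor c/(\delta r^2)\rfloor$ independent copies. Applying (5) to $[r-\sqrt r,\infty)$ in each coordinate, we get

$$(1+t)^2\mathcal I(q_t|p_t)\le c\mathbf 1_{t\le s+\eta}+o(1),\qquad H(q|p_0)\ge\frac c2\int_0^s\frac{dt}{(1+t)^2}-o(1).$$

The function $(1+t)^2\underline e^2$ is nonincreasing and bounded away from zero. Approximate it pointwise by finite sums $\sum_jc_j\mathbf 1_{[0,s_j+\eta]}\le(1+t)^2\underline e^2-\eta$, with $\eta\to0$. The corresponding product laws are admissible for large $r$, and their divergences approach $R^\flat$. ∎

## 6 Analytical examples

**Constant error in the predicted noise.** Let $\kappa=1$ and $e(t)=(t+t_0)^{-1/2}$, with $0<t_0<1/2$. Then $U$ decreases until $t^*=1-2t_0$ and increases afterwards. For large $T$,

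$$R^*=R^\flat=1+\frac12\log\frac{1-t_0}{t_0},$$

while the path-space bound diverges with $T$. The optimal sampler uses the ODE down to $t^*$ and equilibrates there. It then uses $\gamma=1$ if the loss is KL, and the ODE if the loss is $W_2$. In this worst-case setting, the placement conjectured in [1] from its experiments is thus correct for $W_2$. For KL, the noise must continue to the end.

**Constant stochasticity.** Let $\kappa=0$ and $d_T=0$, and let $e$ be increasing with mean $\bar e$. For constant $\gamma$, the majorant $\hat F$ is a chord, and $R(\gamma)=\frac{(1+\gamma)^2}{8\gamma}T\bar e^2$. On the other hand, $R^*=\frac12Te(0)\bar e$. The best constant $\gamma$ loses the factor $\bar e/e(0)$, which is unbounded.

**The LSI bound.** Let $\kappa=1$, $d_T=0$, $e\ge e(0)=1$ and $\int_0^Te^2=1$. Then $R^*\le A(T)\le\sqrt T/2$. With LSI constants $1+t$, the explicit bound of [1, Theorem 2] is

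$$\frac18\int_0^T\frac{(1+\gamma)^2}\delta e^2Y\,dt,\qquad Y(t)=\exp\Big(-\int_0^t\frac{\gamma-\delta}{1+s}ds\Big),\qquad0<\delta\le\gamma.$$

Since $(1+\gamma)^2\ge4\delta(1+\gamma-\delta)$, it is at least $\frac12Y(T)+\frac12(1-Y(T))=\frac12$. As $T\to0$, it exceeds $R^*$ by an unbounded factor, for every choice of $\gamma$ and $\delta$.

**Leaving the family (1).** Let $\kappa=1$ and $e\ge e(0)=1$ on $[0,T/2]$, with $A(T/2)\ge1$ and $e(T)=\sqrt T$. Then $R^*\ge\int_0^1(1-u)\,du=\frac12$, even with an exact prior. In contrast, $R^\flat\le T+T^2/2$.

## 7 Conclusions

Under a curvature bound on the data, the time-profile of the score error determines the worst-case effect of stochasticity exactly (Theorem 1). The optimal schedule combines the ODE, the standard reverse-time SDE and Langevin correctors (Theorem 2). For strongly log-concave data, knowing the model does not improve the guarantee (Theorem 3), while remembering an earlier state can (Theorem 4).

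These statements concern continuous time and the worst case over all dimensions. They measure the error along the sampler, or uniformly, and they do not follow from a bound on the training loss alone. For data satisfying only an LSI, we have found the exact value only for the profiles of Theorem 4(b).

## A Additional proofs

### A.1 Section 3

Let $G\in C^\infty(\mathbb R)$ satisfy $G''\ge\kappa$, with $G''$ equal to one positive constant outside a compact set. For large $r$, consider

$$p_0(x)\propto\exp\big(-r^2G(x/r)\big),\qquad G_t(x)=\min_z\Big\{G(z)+\frac{(x-z)^2}{2t}\Big\}.$$

The density $p_0$ is a Gaussian times $\exp f$, where all derivatives of $f$ of positive order are bounded. Completing the square in the convolution shows that the second and third derivatives of $\log p_t$ are bounded uniformly in $t$. In particular, $p_0\in\mathcal P_\kappa$.

The quantity $-r^{-1}(\log p_t)'(rx)$ is the mean of $G'(z)$ under the density proportional to $\exp(-r^2[G(z)+(x-z)^2/2t])$. Laplace's method therefore gives the following.

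**(L)** As $r\to\infty$ and $(x_r,t_r)\to(x,t)$, every limit point of $-r^{-1}(\log p_{t_r})'(rx_r)$ lies in the convex hull of the values of $G'$ at the minimizers defining $G_t(x)$. For $t=0$, the minimizer is $x$.

**Lemma A.1.** *Fix $t_*\in(0,T]$ and $x_*\in\mathbb R$, and put $d_*=d_T\mathbf 1_{t_*=T}$. Let $\hat X$ solve (1) with $\epsilon_t\equiv re(t)$, starting at level $t_*$ within distance one of $r(x_*+d_*)$. Suppose that, for such starting points, $\hat X_0/r$ lies in a closed interval $Q$ with probability tending to one. Then*

$$R(\gamma)\ge\inf_QG-G_{t_*}(x_*).$$

*Proof.* Call the right-hand side $\mathfrak g$, and assume $\mathfrak g>0$. Let $\chi\le2$ be a smooth probability density supported in $[0,1]$, and put

$$\delta=r^{-3}\min_{[rx_*,rx_*+1]}p_{t_*},\qquad g_{t_*}=\delta\chi(\cdot-rx_*).$$

Let $g_t$ be the evolution of $g_{t_*}$ under the exact sampler. For $r\geq2$ we have $g_{t_*}\le p_{t_*}/2$, and hence $g_t\le p_t/2$. Let $\hat g_t$ be the evolution of $g_{t_*}(\cdot-rd_*)$ under the dynamics of $\hat X$. For $t\le t_*$, define

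$$\tilde p_t=p_t-g_t+\hat g_t,\qquad\epsilon_t=re(t)\,\hat g_t/\tilde p_t.$$

For $t>t_*$, take $\tilde p_t=p_t$ and $\epsilon_t=0$.

Both dynamics have additive noise and drifts with two bounded derivatives. Their flows are pathwise diffeomorphisms, and the first two derivatives of the inverse flows have deterministic bounds. So $g_t$ and $\hat g_t$ are Lipschitz uniformly in $t$. Since $\tilde p_t\ge p_t/2$, the error $\epsilon_t$ is locally Lipschitz, and $0\le\epsilon_t\le re(t)$.

By linearity, $\tilde p_t$ solves the Fokker-Planck equation of (1) with this error. The superposition principle [22] states that a weakly continuous probability solution with integrable coefficients is the family of marginals of a solution of the SDE. By pathwise uniqueness, $\tilde p_t$ is the law of the sampler. Moreover,

$$E_{\tilde p_t}|\epsilon_t|^2\le\delta r^2e(t)^2,\qquad W_2(\tilde p_T,p_T)^2\le\delta r^2d_T^2.$$

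Laplace's method gives

$$\log\delta=-r^2\big(G_{t_*}(x_*)-\min G\big)+o(r^2),\qquad\log p_0(rQ)\le-r^2\big(\inf_QG-\min G\big)+o(r^2).$$

As $\tilde p_0(rQ)\ge\delta(1-o(1))$, inequality (5) yields $H(\tilde p_0|p_0)\ge\delta r^2(\mathfrak g-o(1))$.

Finally, $\delta r^2\to0$, because $p_{t_*}\le(2\pi t_*)^{-1/2}$. The product of $\lfloor1/(\delta r^2)\rfloor$ copies satisfies (2) and has divergence at least $\mathfrak g-o(1)$. ∎

*Proof of Proposition 3.2.* In both parts we choose a potential $P$ and set $G=P+\psi$. Here $\psi\ge0$ is smooth and convex, vanishes on $[-L,L]$, and has $\psi''=|\kappa|+1$ near infinity. On any given compact set of $(x,t)$ used below, the minimizers for $P$ are bounded. For large $L$, the potentials $G$ and $P$ then have the same minimizers and minimum values on that set.

*(a)* Let $\kappa\ne0$ and $P(z)=\kappa z^2/2$. Then $P_t(x)=k(t)x^2/2$, and $P'=k(t)x$ at the unique minimizer. By (L) and Grönwall's inequality, $\hat X/r$ converges in probability to the solution of $dx/d\tau=\frac{1+\gamma}2(e-kx)$.

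This solution ends at $yx_*+D$, where all coefficients are now evaluated at $t_*$. Take $x_*=\lambda y/k$, and shrink $Q$ to the endpoint. Lemma A.1 and (6) give

$$R(\gamma)\ge\frac\kappa2(yx_*+D)^2-\frac k2x_*^2=\lambda D-\frac12\lambda^2N+\frac\kappa2(D-\lambda N)^2.$$

If $N>0$, the choice $\lambda=D/N$ gives $R\ge D^2/(2N)\ge\rho D-\frac12\rho^2N$. If $N=0<D$, let $\lambda\to\infty$. The case $D=0$ is trivial. For $\kappa=0$, use $\mathcal P_{\kappa'}\subset\mathcal P_0$ and let $\kappa'\downarrow0$.

*(b)* Define

$$P^0(z)=\begin{cases}\rho z+\rho^2t_1/2,&z\le-\rho t_1,\\-z^2/(2t_1),&-\rho t_1\le z\le0,\\0,&z\ge0,\end{cases}\qquad P(z)=\int P^0(z+\eta s)\chi(s)\,ds,$$

with $\eta>0$. Then $P''\ge-1/t_1\ge\kappa$ and $0\le P'\le\rho$. Also $P=0$ on $[0,\infty)$, and

$$-\frac{z^2}{2t_1}\le P(z)\le\rho(z+\eta)+\frac{\rho^2t_1}2.$$

The lower bound shows that, for $x>0$ and $t\le t_1$, the only minimizer defining $P_t(x)$ is $z=x$. The upper bound gives $P_{t_2}(x)\le\rho(x+\eta)-\frac12\rho^2(t_2-t_1)$.

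We may assume $d_T=0$. Start at $t_*=t_2$ from

$$x_*=2\eta-\int_{t_1}^{t_2}\frac{1+\gamma}2(e-\rho)\,dt.$$

By (L), the drift of $\hat X/r$ is at least $\frac{1+\gamma}2(e-\rho)-o(1)$ on the relevant compact set. Its noise is $O(1/r)$. Hence $\hat X_{t_1}/r\ge2\eta-o(1)$ in probability.

For $t\le t_1$, the drift is at least $-o(1)$ on $[\eta/2,2\eta]$. So $\hat X_0/r\ge\eta$ with probability tending to one. Lemma A.1 with $Q=[\eta,\infty)$ gives

$$R(\gamma)\ge-P_{t_2}(x_*)\ge\int_{t_1}^{t_2}\Big(\frac{1+\gamma}2e\rho-\frac\gamma2\rho^2\Big)dt-3\rho\eta.$$

Let $\eta\to0$. ∎

### A.2 Section 4

*Proof of Theorem 3.* Recall that $\bar y=\omega y$ is nonincreasing, with values in $(0,1]$. For $\kappa=1$,

$$dD=\bar y\,dA-\omega e\,d\bar y+\bar y(T)\big(\bar A-A(T)\big)\delta_T. \tag{16}$$

In particular, $D(T)$ is bounded uniformly in $\gamma$.

*1) One block.* Take $\rho_j,t_j,e_j,d_j$ as in (10), and let $D_j$ be the resulting value of $D(t_j)$. For $a_j\ge0$, put

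$$n=\lceil\exp(r^2a_j^2/2)\rceil,\qquad\beta=rn^2,\qquad\phi(z)=\frac1\beta\log\sum_{i=1}^n\exp(\beta z_i).$$

The function $\phi$ is convex, with $|\nabla\phi|\le1$. For $r\geq1$, it satisfies $z\cdot\nabla\phi\le\max_iz_i\le\phi\le\max_iz_i+1$.

Let $\epsilon_t(x)=re_j(t)\nabla\phi(x/\omega(t))$. Let the prior be the image of $p_T$ under $x\mapsto x+rd_j\nabla\phi(x/\omega(T))$. Then $Z=\tilde X/\omega$ solves

$$dZ=\Big(-\frac\gamma{2\omega^2}Z+\frac{1+\gamma}{2\omega}re_j\nabla\phi(Z)\Big)d\tau+\frac{\sqrt\gamma}\omega dW.$$

We first show that ties between coordinates are rare. For $i\neq l$, the difference $V=Z_i-Z_l$ is an Ornstein-Uhlenbeck process with invariant law $\mathcal N(0,2)$, plus a drift with the sign of $V$. The prior shift can only increase $|V|$.

The Ornstein-Uhlenbeck semigroup maps $\exp(-\lambda x^2)$ to an even function that decreases in $|x|$. By Itô's formula, the extra drift can therefore only lower $E\exp(-\lambda V^2)$ from its value under $\mathcal N(0,2)$. Since $\exp(-\beta|x|)$ is a mixture of these functions, $E\exp(-\beta|V|)\le1/\beta$. Consequently, at every level and for every $\gamma$,

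$$E\big(1-|\nabla\phi(Z)|^2\big)=\sum_{i\ne l}E[\partial_i\phi\,\partial_l\phi]\le\sum_{i\ne l}E\exp(-\beta|Z_i-Z_l|)\le\frac1r.$$

Since $\Delta\phi\geq0$, Itô's formula now gives

$$\frac d{d\tau}\big(\bar y\,E\phi(Z)\big)\ge(r-1)\frac{1+\gamma}2e_jy.$$

Under the standard Gaussian, $E\phi=ra_j+O(1)$. By convexity, the prior shift adds at least $(r-1)d_j/\omega(T)$. Thus $E\max_i(Z_0)_i\ge r(a_j\bar y(t_j)+D_j)-O(1)$, uniformly in $\gamma$.

Apply the Donsker-Varadhan inequality to $r\rho_j\max_iz_i$, whose Gaussian exponential moment is at most $n\exp(r^2\rho_j^2/2)$. The divergence of the block is at least

$$r^2\Big[\rho_j\big(a_j\bar y(t_j)+D_j\big)-\frac{a_j^2}2-\frac{\rho_j^2}2-o(1)\Big].$$

*2) Products of blocks.* Write $\mu=\sum_j\rho_j^2\delta_{t_j}$ and $v(t)^2=\mu([t,T])$, and mark the $j$-th atom with $\xi=a_j/\rho_j$. The product model satisfies the required error bounds. Its divergence is at least $r^2(\Lambda(\gamma)-o(1))$, where

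$$\Lambda(\gamma)=\int v\,dD+\int\Big(\xi\bar y-\frac{\xi^2}2-\frac12\Big)d\mu.$$

*3) Choice of the blocks.* Let $B=M-A$, which is positive on $[0,t^*]$, and let $B_*=(M(T)-\bar A)_+$. The measure $dM$ is carried by $[0,t^*]$. Take

$$v(t)=B(0)\exp\Big(\int_0^t\frac{dM}B\Big),\qquad\mu=-d(v^2)+v(T)^2\delta_T.$$

Set $\xi=B/v$ on the continuous part of $\mu$, and $\xi=B_*/v(T)$ on the atom.

We have $\omega e\ge B$ and $d(vB)=2B\,dv-v\,dA$. Integrating (16) by parts gives

$$\int v\,dD\ge B(0)^2+2\int\bar yB\,dv-v(T)\bar y(T)\big(M(T)-\bar A\big)\ge B(0)^2-\int\xi\bar y\,d\mu.$$

Also, $\mu$ has mass $B(0)^2$, and $\int\xi^2d\mu=B_*^2-2\int B\,dM$. Hence, for every $\gamma$,

$$\Lambda(\gamma)\ge\frac{B(0)^2-B_*^2}2+\int_0^{t^*}B\,dM=\int_0^{t^*}B\,dA+\frac{B(t^*)^2-B_*^2}2=R^*.$$

To obtain finitely many blocks, partition $[0,t^*]$ finely and move the continuous mass of each cell to its right endpoint. This changes $\Lambda$ by an amount that is small uniformly in $\gamma$. Indeed, $v$ and $B/v$ are continuous, $D(T)$ is uniformly bounded, and $\bar y$ has total variation at most one. Fix such a partition and take $r$ large. ∎

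### A.3 Section 5

*Proof of Lemma 5.1.* Let $P_h$ be the semigroup of the unperturbed dynamics. Gross's theorem [21] gives $\|P_hg\|_{L^q(\pi)}\le\|g\|_{L^2(\pi)}$ for $q=1+\exp(h/C)$.

Let $f$ be bounded and $g=\exp(f/2)$. Using (4) and then the Donsker-Varadhan inequality twice,

$$\frac12Ef(X_h)-\frac18E\int_0^h|\xi|^2\le E\log P_hg(X_0)\le\frac{H_0}q+\log\|P_hg\|_{L^q(\pi)}\le\frac{H_0}q+\frac12\log E_\pi\exp f.$$

Taking the supremum over $f$ gives $H_h\le\frac2qH_0+\frac14E\int_0^h|\xi|^2$. Since $2/q=1-h/(2C)+O(h^2)$, iterating and letting $h\to0$ proves the lemma. ∎
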